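\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\qv}[1]{\langle #1\rangle}

\begin{document}
\title{Sharp Limits for Detecting Periodicity in Photon Arrival Times under Timing Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how faint a pulsar with red timing noise can be and still be detected from its photon arrival times, by any test. If the timing residuals have spectral index between three and five, the detectable flux falls like $T^{-(5-\mathrm{index})/8}$ in the observation time $T$. If the index exceeds five there is a floor, below which no length of observation helps. When the spin frequency performs a random walk we solve the weak source problem exactly. The likelihood ratio converges to the partition function of the continuum directed polymer, whose logarithm solves the Kardar--Parisi--Zhang equation. A blind search over frequency and spin-down has a sharp threshold, which we give in closed form and which a dynamic programming test attains. The observation time required is inversely proportional to the fourth power of the efficiency of the event weights.
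\end{abstract}

\section{Introduction}

Photons from the direction of a candidate pulsar arrive at times $t_1<t_2<\cdots$ in $[0,T]$, each with auxiliary variables $z_j$ such as energy and incidence angle, and we must decide whether the source is pulsed. Bickel, Kleijn and Rice (2008), hereafter BKR, showed how to weight the photons when the rotational phase is accurately specified. They found that the detectable source fraction then falls like $T^{-1/2}$. But the spin of a real pulsar wanders, and its phase cannot be specified for long.

The usual remedy is to combine short coherent stretches of data (Atwood et al.\ 2006; Meinshausen et al.\ 2009), for which the standard sensitivity law is $T^{-1/4}$ (Pletsch and Clark 2014). That law presumes that the frequency follows a known parametric track. Hidden Markov methods allow the track to be random (Suvorova et al.\ 2016; O'Leary et al.\ 2026), and their sensitivity has been measured by simulation (Carlin and Melatos 2025). To our knowledge, the best sensitivity possible under red timing noise has not been determined, even in order of magnitude.

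We use the photon model of BKR with constant exposure. Let $\mu$ be the total photon rate, $\theta$ the source fraction, and $f_S$ and $f_B$ the densities of $z$ for source and background. Put
\[
p(z)=(1-\theta)f_B(z)+\theta f_S(z),\qquad w(z)=\theta f_S(z)/p(z),
\]
so that $w$ is their optimal weight. Write $\ee(x)=e^{2\pi ix}$. The light curve is $1+g\ge0$, where
\[
g(x)=\sum_{0<|n|\le K}\gamma_n\ee(nx)
\]
is fixed, real and not identically zero. Under the null hypothesis $P_0$, the points $(t_j,z_j)$ form a Poisson process of intensity $\mu p(z)$. Under $P_\phi$, the alternative with phase function $\phi$, the intensity is
\begin{equation}
\mu p(z)\,[1+w(z)g(\phi(t))].
\end{equation}
The phase contains timing noise driven by a standard Brownian motion $B$:
\begin{equation}
\phi(t)=\tau+\psi(t)+X(t),\qquad \psi(t)=ft+\dot ft^2/2,
\end{equation}
\begin{equation}
X(t)=\int_0^tV(u)\,du,\qquad V(t)=\sigma\int_0^t(t-u)^{h-1/2}\,dB(u),\qquad h>0 .
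\end{equation}
The residuals $X$ have spectral index $2h+3$. The values $h=1/2$ and $h=3/2$ give the classical random walks in frequency and in spin-down (Boynton et al.\ 1972).

The strength of the source enters through the rate
\begin{equation}
a=\mu\int w^2p\,dz=\mu\theta^2\mathcal E(w),\qquad\text{where}\quad
\mathcal E(W)=\frac{(\int Wf_S\,dz)^2}{\int W^2p\,dz}
\end{equation}
is BKR's efficiency of a weight function $W$. Except where $\sigma$ is displayed, we measure time in units of the coherence time $\sigma^{-1/(h+1)}$, so that $\sigma=1$. The \emph{weak source limit} means any sequence of problems, with $g$ fixed, in which $a\to0$ and $\|w\|_\infty\to0$. An example is $\theta\to0$ with $\mu$, $f_S$, $f_B$ fixed and $f_S/f_B$ bounded.

Section 2 constructs the tests. Section 3 gives the order of the detection threshold for every $h$. For $h=1/2$ it also gives the limiting power of the best test and the exact threshold of a blind search. Section 4 works out the cost of imperfect templates and weights. The proofs are in the Appendix.

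\section{Test statistics}

With $w_j=w(z_j)$, the likelihood ratio of $P_\phi$ to $P_0$ is
\begin{equation}
L_\phi=\prod_j[1+w_jg(\phi(t_j))]\,\exp\Big(-\mu\theta\int_0^Tg(\phi(t))\,dt\Big).
\end{equation}
In a \emph{targeted search}, $f$ and $\dot f$ are known, and the likelihood ratio $L$ is the average of $L_\phi$ over $B$ and over $\tau$ uniform on $[0,1]$. In a \emph{blind search} we also average over $f$ and $\dot f$. The least sum of the two error probabilities, over all tests, is
\begin{equation}\label{err}
\err=E_0\min(1,L)=1-\tfrac12E_0|L-1| .
\end{equation}

Our tests are built from weighted pairs of photons. For a bounded real symmetric kernel $k$, let
\begin{equation}\label{Qk}
Q[k]=\sum_{i\ne j}w_iw_jk(t_i,t_j)-2\mu\theta\sum_jw_j\int k(t_j,t)\,dt+(\mu\theta)^2\iint k .
\end{equation}
For the rest of this section let $h=1/2$, so that $V=B$, and put
\begin{equation}
\Gamma=\sum_{n=1}^K\frac{|\gamma_n|^4}{n},\qquad \eps=a^2\Gamma,\qquad r=\eps^2T,\qquad b(s)=\eps B(s/\eps^2).
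\end{equation}
The relevant scales of time and frequency turn out to be $\eps^{-2}$ and $\eps^{-1}$. On these scales the observation has length $r$, and the frequency wanders as the standard Brownian motion $b$.

Let $\mathcal C$ consist of the real functions $\chi(s,x)=\int\hat\chi(s,u)\ee(-ux)\,du$ for which $\hat\chi$ is continuously differentiable with compact support in $[0,r]\times\mathbb R$. This class is dense in $L^2([0,r]\times\mathbb R)$. Cut $[0,T]$ into segments of length $\delta=\min(\eps/\|w\|_\infty,\sqrt\eps)$, the last possibly shorter. If $t$ and $t'$ lie in one segment, with left end $t^\circ$, set
\begin{equation}\label{kchi}
k_\chi(t,t')=\mathrm{Re}\sum_{n=1}^K|\gamma_n|^2\,
\hat\chi\Big(\eps^2t^\circ,\frac{n(t'-t)}{\eps}\Big)\,\ee\big(n(\psi(t')-\psi(t))\big),
\end{equation}
and otherwise set $k_\chi=0$. The statistic $Q(\chi)=Q[k_\chi]$ is a harmonically summed spectrogram of the weighted events, integrated against $\chi$. We will show that it behaves like white noise under the null, and that a pulsar adds a ridge along the graph of $b$.

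A blind search covers $F\le f\le2F$ and $-\dot F\le\dot f\le0$, where $\dot F\ge0$. Put
\begin{equation}
F_1=\eps F,\qquad \dot F_1=\dot F/\eps,\qquad M=F_1(1+\dot F_1).
\end{equation}
The number $M$ plays the role of the number of trials. The \emph{tracking test} depends on a constant $r_0$ and on a bounded continuous function $\Phi\ge1/2$ of finitely many statistics $Q(\chi)$. Both are chosen in Section~\ref{sec:detect}. Divide the data into $J=\lfloor r/r_0\rfloor$ blocks of length $r_0/\eps^2$. For an integer $k\in[3F_1/4,3F_1]$ and an integer multiple $\dot f_0\in[-\dot F,0]$ of $\eps/r$, let $\Phi_i(k,\dot f_0)$ be the value of $\Phi$ computed from block $i$ with $\psi(t)=kt/\eps+\dot f_0t^2/2$. The test rejects when
\begin{equation}\label{track}
\Lambda=\max_{\dot f_0,\,k_0,\dots,k_{J-1}}\Big\{\sum_{i=0}^{J-1}\log\Phi_i(k_i,\dot f_0)-\sum_{i=1}^{J-1}|k_i-k_{i-1}|\Big\}>\log(rM)+3J .
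\end{equation}

The maximum can be found by the Viterbi algorithm, as in the frequency trackers of Streit and Barrett (1990) and Suvorova et al.\ (2016). Sums over nearby pairs of photons go back to the time differencing method of Atwood et al.\ (2006). Our blocks differ from those of the usual trackers in being much longer than the coherence time.

\section{Power}

We begin with a targeted search and arbitrary $h$. Let $f_{\min}$ be the minimum of $\psi'$ on $[0,T]$, and let $v(T)=\int_0^T(1+t)^{-h}dt$.

\begin{theorem}\label{thm1}
Let $h>0$ and $T\ge1$.

(i) There is a constant $C$, depending only on $g$ and $h$, such that for all values of the other parameters
\[
\err\ge1-Ca\sqrt{v(T)} .
\]

(ii) If $a^2v(T)\to\infty$ and $f_{\min}/T^h\to\infty$, then $\err\to0$.
\end{theorem}

The condition on $f_{\min}$ says that the wandering is small compared with the spin frequency. The detection threshold is therefore
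\begin{equation}
\theta\asymp\frac1{\sqrt{\mu\mathcal E(w)}}\times
\begin{cases}
T^{-(1-h)/4}, & 0<h<1,\\
(\log T)^{-1/4}, & h=1,\\
1, & h>1 .
\end{cases}
\end{equation}
No test attains the fourth root law for any $h>0$. For $h>1$, which includes the random walk in spin-down, $v$ is bounded. The power of every test then exceeds its level by at most a constant times $a$, however long the source is observed. By convexity, part (i) applies to blind searches as well.

For $h=1/2$ we can replace orders of magnitude by limits. Let $\xi$ be white noise on $[0,\infty)\times\mathbb R$ and $\rho_s$ the $N(0,s)$ density. The partition function of the continuum directed polymer started at $(s_0,x_0)=(0,x)$ is
\begin{equation}\label{chaos}
Z_r(x)=1+\sum_{k\ge1}\ \int_{0<s_1<\dots<s_k<r}\int_{\mathbb R^k}\ \prod_{j=1}^k\rho_{s_j-s_{j-1}}(x_j-x_{j-1})\,\xi(ds_j\,dx_j).
\end{equation}
Write $Z_r=Z_r(0)$. By time reversal, $Z_r$ has the law of $Z(r,0)$, where $\partial_sZ=\frac12\partial_x^2Z+Z\xi$ and $Z(0,\cdot)=1$. The logarithm of $Z$ is the Cole--Hopf solution of the Kardar--Parisi--Zhang (KPZ) equation.

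\begin{theorem}\label{thm2}
Let $h=1/2$, fix $r>0$, and let $T=r/\eps^2$. In the weak source limit with $\eps f_{\min}\to\infty$, the null distribution of the targeted likelihood ratio $L$ converges to that of $Z_r$, and $E_0L^q\to EZ_r^q$ for $0<q<2$. The same holds if $\tau$ is known and varies arbitrarily along the sequence.
\end{theorem}

It follows that $\err\to E\min(1,Z_r)$. By the Neyman--Pearson lemma, the best power at level $\alpha$ tends to $\min_{c\ge0}\{c\alpha+E(Z_r-c)_+\}$.

Our main result concerns the blind search. In physical units, define
\begin{equation}\label{Tstar}
\boxed{\ T_*=\frac{12\,\sigma^2\log M}{[\mu\theta^2\mathcal E(w)]^4\,\big[\sum_{n\ge1}|\gamma_n|^4/n\big]^2}\ }\qquad
M=\frac{F(\dot F+a^2\Gamma)}{\sigma^2}.
\end{equation}

\begin{theorem}\label{thm3}
Let $h=1/2$. In the weak source limit, suppose that $M\to\infty$ and $\dot FT_*\le F/4$. Let $T=\beta T_*$, with $0<\beta\le2$ fixed.

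(i) If $\beta<1$ and $(f,\dot f)$ is uniform on the search region, then $\err\to1$.

(ii) If $\beta>1$, then $r_0$ and $\Phi$ can be chosen, depending only on $\beta$, so that both error probabilities of the tracking test tend to zero, uniformly in $\tau$ and in $(f,\dot f)$ in the search region.
\end{theorem}

So before time $T_*$ no test does better than guessing, and after it detection is almost certain. The condition on $\dot F$ only keeps the pulsar from losing most of its spin during the observation, and larger $\beta$ is handled by discarding data. No relation is needed between the rates at which $M\to\infty$ and $a\to0$.

The tracking test can also be run with another weight function $W$ and with a fixed template $|\alpha_n|^2$ in place of $|\gamma_n|^2$ in (\ref{kchi}). Assume that $\int Wf_S>0$ and $\sum|\alpha_n\gamma_n|^2>0$. Scale $W$ and the template so that
\begin{equation}\label{normal}
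\int W^2p=\int Wwp,\qquad \sum_{n\ge1}\frac{|\alpha_n|^4}{n}=\sum_{n\ge1}\frac{|\alpha_n\gamma_n|^2}{n},
\end{equation}
and replace $\mu\theta$ in (\ref{Qk}) by $\mu\int Wp$.

\begin{corollary}\label{cor}
If also $\|W\|_\infty\to0$, then Theorem~\ref{thm3}(ii) holds for this test, with $\mathcal E(w)$ replaced throughout by $\mathcal E(W)$ and $\Gamma$ by
\[
\Gamma_\alpha=\frac{\big(\sum_{n\ge1}|\alpha_n\gamma_n|^2/n\big)^2}{\sum_{n\ge1}|\alpha_n|^4/n}.
\]
\end{corollary}

The link between hidden paths and polymers is known in models where the path directly raises the mean of independent observations. Arias-Castro et al.\ (2008) noted it, and found the order of the detection threshold for a random walk on a lattice. Kim and Lamacraft (2025) and Gerbino et al.\ (2026) studied the tracking of such a walk through the KPZ equation, and the latter computed the growth $E[Z_r\log Z_r]\sim r/12$. The weak disorder limit of lattice polymers is due to Alberts et al.\ (2014a). For photons no such array of observations is given. The noise field has to emerge from pairs of arrivals, and one must prove that the phases of the photons carry no further information. Our constant $12$ rests on the moment asymptotics of Das and Tsai (2021) and Ghosal and Lin (2023).

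\section{Examples}

In these comparisons we hold $\log M$ fixed.

\subsection{Template}

The best template is $|\alpha_n|^2\propto|\gamma_n|^2$, as it is without timing noise. Harmonic $n$ is now discounted by $1/n$ in $\Gamma$, because it wanders over a band $n$ times as wide. Take $|\gamma_n|^2$ proportional to $0.35$, $0.77$, $0.43$, $0.17$, $0.26$, the averages that BKR report for Crab, Geminga and Vela. Table~\ref{tab} gives the factor by which the observation time grows if the first $m$ harmonics are weighted equally instead. The first row uses BKR's signal to noise ratio, and the second is $(\Gamma/\Gamma_\alpha)^2$.

\begin{table}[ht]
\caption{Observation time relative to that for the best template.}\label{tab}
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
number of harmonics & 1 & 2 & 3 & 4 & 5\\ \hline
no timing noise & 2.85 & 1.26 & 1.12 & 1.16 & 1.13\\ \hline
random walk in frequency & 16.7 & 1.94 & 1.42 & 1.52 & 1.46\\ \hline
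\end{tabular}
\end{center}
\end{table}

\subsection{Weight function}

Consider a weak source on a uniform background, seen through a circular Gaussian point spread function. A cut at $x$ standard deviations has efficiency $4(1-e^{-x^2/2})^2/x^2$ relative to optimal weighting. The maximum is $0.815$, at $x\simeq1.59$. Without timing noise the best cut therefore costs a factor $1.23$ in observation time. With a random walk in frequency it costs the fourth power of this, about $2.27$. The arrival times that survive a cut again follow our model, so by Theorem~\ref{thm3}(i) no later processing of them can recover the loss. For $h>1$, the floor itself scales as the inverse square root of the efficiency.

\section{Conclusion and Discussion}

Red timing noise changes the law by which sensitivity improves with time, and beyond spectral index five it stops the improvement. The reason is that two independent frequency tracks spend a total time of order $v(T)$ close enough to be confused. When $v$ is bounded, the evidence for a faint source is spread over tracks that have almost nothing in common. The critical index is of practical interest: Shannon and Cordes (2010) found that rms spin noise grows roughly as $T^2$, which corresponds to $h\simeq1$.

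We assumed constant exposure, finitely many harmonics, and Gaussian power law noise of known strength. The floor relies on the power law extending to the longest time scale observed. Theorem~\ref{thm1}(i) is a finite sample bound. Theorems~\ref{thm2} and~\ref{thm3} describe observations of very many coherence times, and we give no rate of convergence. The tracking test is tuned to a given source strength, and its function $\Phi$ comes from an approximation argument, not a closed formula. Exact constants for $h\ne1/2$ remain open.

\section{Appendix}

The letters $C$ and $c$ denote positive constants that may depend on $g$ and $h$, and on $r$, $r_0$, $\beta$ or $\chi$ when these are fixed. A tilde marks an independent copy.

\subsection{Preliminaries}

The Poisson generating functional gives
\begin{equation}\label{overlap}
E_0[L_\phi L_{\tilde\phi}]=e^S,\qquad S=a\int_0^Tg(\phi)g(\tilde\phi)\,dt .
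\end{equation}
Under $P_0$, the statistic $Q[k]$ is the compensated double Poisson integral of $w(z)w(z')k(t,t')$. It has mean zero and variance $2a^2\iint k^2$. Under $P_\phi$, changing the compensator gives
\begin{equation}\label{decomp}
Q[k]=I_2+2I_1+m[k],\qquad m[k]=a^2\iint k(t,t')g(\phi(t))g(\phi(t'))\,dt\,dt' .
\end{equation}
Here $I_2$ and $I_1$ are the $P_\phi$-compensated integrals of $w(z)w(z')k(t,t')$ and of $aw(z)\int k(t,t')g(\phi(t'))dt'$. The ratio of the two intensities is $1+O(\|w\|_\infty)$.

Since $\psi'$ is monotone, van der Corput's lemma shows that if $f_{\min}>0$, then
\begin{equation}\label{vdc}
\Big|\int_u^{u'}\ee(j\psi(t))\,dt\Big|\le\frac1{f_{\min}}\qquad(0\le u<u'\le T,\ j\ne0\text{ an integer}).
\end{equation}

We use Khasminskii's lemma in the following form. If $A_t$ is the time integral of a nonnegative adapted process and $E[A_T-A_u\mid\mathcal F_u]\le\eta<1$ for all $u$, then
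\begin{equation}\label{khas}
E[e^{A_T}\mid\mathcal F_0]\le(1-\eta)^{-1}.
\end{equation}
Indeed, writing $A_T^k/k!$ as an integral over ordered times bounds its conditional mean by $\eta^k$. Also, for a continuous martingale $N$ with $N_0=0$ and an event $\Omega$, applying Cauchy--Schwarz to $e^N=(e^{2N-2\qv N})^{1/2}e^{\qv N}$ gives
\begin{equation}\label{cs}
E[e^{N_T}1_\Omega\mid\mathcal F_0]\le E[e^{2\qv N_T}1_\Omega\mid\mathcal F_0]^{1/2}.
\end{equation}

We need four facts about the polymer. The first three are standard (Bertini and Cancrini 1995; Alberts et al.\ 2014b), and apart from positivity they can be read off (\ref{chaos}). The fourth is Corollary 1.4 of Ghosal and Lin (2023) for constant initial data.
\begin{enumerate}
\item[(Z1)] $Z_r(x)$ is positive with mean one, its law does not depend on $x$, and for $\chi\in\mathcal C$,
\[
E[Z_r(x)e^{i\xi(\chi)}]=e^{-\|\chi\|_2^2/2}\,E\exp\Big(i\int_0^r\chi(s,x+b(s))\,ds\Big).
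\]
\item[(Z2)] $EZ_r^2=Ee^{\ell_r(0)}<\infty$, where $\ell_r(\cdot)$ is the density of the time spent by $b-\tilde b$ at each level during $[0,r]$.
\item[(Z3)] For $r>1$, $Z_r(x)=\int Z(x;y)Z_{1,r}(y)\,dy$. Here $Z(x;y)\ge0$ depends only on the noise before time $1$, and $EZ(x;y)^2=C_0\rho_1(y-x)^2$ for an absolute constant $C_0$. The factor $Z_{1,r}(y)>0$ depends only on the later noise and has the law of $Z_{r-1}$.
\item[(Z4)] For every $q>0$, $\ \lim_{r\to\infty}r^{-1}\log EZ_r^q=(q^3-q)/24$.
\end{enumerate}

\subsection{Order of the threshold}

\begin{proof}[Proof of Theorem~\ref{thm1}(i)]
The noise in $[t,t+d]$ contributes $cd^{2h+2}$ to the variance of $X(t+d)-X(t)$. If $d\le t$, the noise in $[0,t/2]$ contributes at least $cd^2t^{2h}$. The variance is thus at least $cd^2\max(t,d)^{2h}$, and
\begin{equation}\label{decor}
\int_0^\infty\exp\{-2\pi^2\,\mathrm{Var}(X(t+d)-X(t))\}\,dd\le C(1+t)^{-h}.
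\end{equation}

Let $\mathcal F_u$ be generated by $\tau$, $\tilde\tau$ and the two Brownian motions up to time $u$. Given $\mathcal F_u$, the process $X(u+\cdot)$ is a known function plus a copy of $X$. Expanding the square and using (\ref{decor}), we find for nonzero integers $n,m$ that
\[
E\Big[\Big|\int_u^T\ee(n\phi+m\tilde\phi)\,dt\Big|^2\Bigm|\mathcal F_u\Big]\le Cv(T).
\]
Summing over harmonics gives, for every $u$,
\begin{equation}\label{bmo}
E\Big[\Big(a\int_u^Tg(\phi)g(\tilde\phi)\,dt\Big)^2\Bigm|\mathcal F_u\Big]\le\zeta^2:=Ca^2v(T).
\end{equation}
We may assume $\zeta\le1/2$, since otherwise the claim is trivial.

Put $S_0=E[S\mid\mathcal F_0]$ and $N_u=E[S\mid\mathcal F_u]-S_0$. The martingale $N$ is a Brownian stochastic integral, and by (\ref{bmo})
\[
E[\qv N_T-\qv N_u\mid\mathcal F_u]=\mathrm{Var}(S\mid\mathcal F_u)\le\zeta^2 .
\]
Hence (\ref{khas}) and (\ref{cs}) give $E[e^{N_T}\mid\mathcal F_0]\le(1-2\zeta^2)^{-1/2}$. Also $|S_0|\le\zeta$, and $ES_0=0$ because $\tau$ is uniform, so $Ee^{S_0}\le e^{\zeta^2/2}$. Therefore $E_0L^2=Ee^S\le1+C\zeta^2$, and (\ref{err}) gives $\err\ge1-C\zeta$.
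\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}(ii)]
Fix $n$ with $\gamma_n\ne0$, and fix $R\ge2$. Let $u_0=0$ and $u_{j+1}=u_j+\delta_j$, where $\delta_j=(1+u_j)^{-h}/R$. Keep the intervals $[u_j,u_{j+1})$ that lie in $[0,T]$. Then
\[
y:=a^2\sum_j\delta_j^2\ge a^2v(T-\tfrac12)/R\ge a^2v(T)/(2R)\to\infty .
\]
Let $k(t,t')=\cos2\pi n(\psi(t')-\psi(t))$ if $t$ and $t'$ share an interval, and $k=0$ otherwise. Under $P_0$ and under each $P_\phi$, the variance of $Q[k]$ is at most
\[
C\sum_j(a^2\delta_j^2+a^3\delta_j^3)\le C(y+y^{3/2})=o(y^2).
\]
Its mean under $P_\phi$ is
\[
m[k]=a^2\sum_j\Big|\int_{u_j}^{u_{j+1}}g(\phi)\ee(-n\psi)\,dt\Big|^2 .
\]

Call an interval good if the integral of $|V|$ over it is at most $|\gamma_n|/(4\|g'\|_\infty)$. Since $E|V(t)|\le Ct^h$, each interval is bad with probability at most $C/R$. By Markov's inequality, the good intervals carry at least half of $\sum\delta_j^2$ with probability at least $1-C/R$.

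On a good interval, replacing $X(t)$ by $X(u_j)$ changes $g(\phi)$ by at most $|\gamma_n|/4$. By (\ref{vdc}), the corresponding integral in $m[k]$ then has modulus at least $\frac34|\gamma_n|\delta_j-C/f_{\min}$. This is eventually at least $|\gamma_n|\delta_j/2$, uniformly in $j$. So $m[k]\ge|\gamma_n|^2y/8$ with probability at least $1-C/R$. By Chebyshev's inequality, the test $Q[k]>|\gamma_n|^2y/16$ has total error at most $C/R+o(1)$. Now let $R\to\infty$.
\end{proof}

\subsection{Null distribution}

From now on $h=1/2$. The two lemmas in this subsection assume the setting of Theorem~\ref{thm2}. They hold along every sequence of values of $\tau$ and $\psi$ with $\eps f_{\min}\to\infty$, and hence uniformly over sets of such values.

\begin{lemma}\label{clt}
Let $\chi\in\mathcal C$. Under $P_0$, $Q(\chi)$ converges in law to $\xi(\chi)$. Suppose that $\phi=\tau+\psi+X$ is deterministic and that $\eps X'(s/\eps^2)$ converges uniformly on $[0,r]$ to a continuous function $y(s)$. Then under $P_\phi$, $Q(\chi)$ converges in law to $\xi(\chi)+\int_0^r\chi(s,y(s))\,ds$. Both statements hold jointly for finitely many $\chi$.
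\end{lemma}

\begin{proof}
Since $Q(\chi)$ is linear in $\chi$, one function suffices. The kernel $k_\chi$ is bounded and vanishes for $|t-t'|>C\eps$. Note that $a^2\eps T=r/\Gamma$ is constant, so an error $o(\eps)$ in the inner integral of $a^2\iint$ is negligible. Since $\delta/\eps\to\infty$, values of $t$ within $C\eps$ of the end of a segment are negligible too.

\emph{Mean.} Expand both factors $g$ in $m[k_\chi]$, with indices $j$ and $j'$. The resulting term contains $\ee((j-n)\psi(t)+(j'+n)\psi(t'))$. The remaining factor is bounded and has bounded variation in each variable separately, because $|X'|\le C/\eps$. Unless $j=n$ and $j'=-n$, integration by parts and (\ref{vdc}) make one of the two inner integrals $O(1/f_{\min})=o(\eps)$. In the surviving terms put $t'=t+\eps u/n$. Then $n(X(t')-X(t))=u\,y(\eps^2t)+o(1)$ uniformly, and
\[
m[k_\chi]=a^2\sum_{n\ge1}|\gamma_n|^4\frac\eps n\int_0^T\chi(\eps^2t,y(\eps^2t))\,dt+o(1)\to\int_0^r\chi(s,y(s))\,ds .
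\]

\emph{Variance.} The oscillating terms in $k_\chi^2$ are negligible for the same reason. By Plancherel's theorem,
\[
2a^2\iint k_\chi^2=a^2\sum_{n\ge1}|\gamma_n|^4\frac{\eps}{n}\,\eps^{-2}\|\hat\chi\|_2^2+o(1)\to\|\chi\|_2^2 .
\]
As $\|w\|_\infty\to0$, this is the limiting variance of the double integral under either law. The variance of $I_1$ in (\ref{decomp}) is at most $Ca^3\eps^2T\to0$.

\emph{Normality.} The double integral is a sum of independent centered terms, one for each segment. By the moment formula for Poisson integrals (Last and Penrose 2017, Chapter 12), the fourth moment of one term is a sum over partitions of the eight arguments of four copies of the kernel. The partitions have no singletons, and no part contains both arguments of one copy. The arguments in each part are identified and integrated against the intensity. There are two, three or four parts, and a part of size $d$ contributes at most $C\|w\|_\infty^{d-2}a\delta$. The sum of the fourth moments is therefore at most
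\[
C\,\frac T\delta\,\big(\|w\|_\infty^4a^2\delta^2+a^4\delta^4\big)\le C\big(\|w\|_\infty^4\,\delta/\eps+\delta^3\big)\to0 ,
\]
and Lyapunov's theorem applies.
\end{proof}

To show that these statistics lose no information, we compute the second moment of $L$. We turn $S$ into a martingale by solving a Poisson equation, following the method of Papanicolaou et al.\ (1977). For later use we allow $\tilde\psi\ne\psi$, with parameters $\tilde f$ and $\dot{\tilde f}$.

For $0<|n|,|m|\le K$, put $Y=n\phi+m\tilde\phi$. Its derivative $D=Y'$ is a Brownian motion started at $nf+m\tilde f$, with drift $\kappa=n\dot f+m\dot{\tilde f}$ and variance rate $\omega^2=n^2+m^2$. Define
\[
\Psi(x)=\int_0^\infty\ee(xu+\kappa u^2/2)\,e^{-2\pi^2\omega^2u^3/3}\,du .
\]
Differentiating the integrand in $u$ shows that $2\pi ix\Psi+\kappa\Psi'+\frac12\omega^2\Psi''=-1$. Plancherel's theorem and an integration by parts give
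\begin{equation}\label{Psi}
|\Psi|+|\Psi'|\le C,\qquad\int|\Psi'|^2dx=\omega^{-2},\qquad|\Psi'(x)|\le C(1+|\kappa|)/|x| .
\end{equation}
Apply It\^o's formula to $\ee(Y)\Psi(D)$ and sum over $(n,m)$. This gives
\begin{equation}\label{mart}
|S-N_T|\le Ca,\qquad N_t=a\sum_{n,m}\gamma_n\gamma_m\int_0^t\ee(Y)\Psi'(D)\,d(nB+m\tilde B).
\end{equation}
The martingale $N$ is real, since the terms $(n,m)$ and $(-n,-m)$ are conjugate. Moreover
\[
\qv N_T\le C\sum_{n,m}A_{nm},\qquad A_{nm}=\eps\int_0^T|\Psi'(D)|^2dt .
\]
Three bounds follow from (\ref{Psi}), with constants independent of $r$.
\begin{enumerate}
\item[(A1)] From any state, the expected increase of $A_{nm}$ in time $s/\eps^2$ is at most $C\sqrt s$. This holds because the transition density of $D$ at time $t$ is at most $t^{-1/2}$.
\item[(A2)] From any state, the expected increase of $A_{nm}$ over all later times is at most $\eps/|\kappa|$. This holds because the Green function of $D$ is at most $1/|\kappa|$.
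\item[(A3)] If $|D|\ge\Delta/\eps$ throughout $[0,T]$, then $A_{nm}\le C\eps r(1+|\kappa|)^2/\Delta^2$.
\end{enumerate}

\begin{lemma}\label{second}
If $\tau$ is known, then $E_0L^2\to EZ_r^2$.
\end{lemma}

\begin{proof}
Here $\tilde\psi=\psi$ and $\tilde\tau=\tau$. Realize all problems in the sequence with the same pair $(b,\tilde b)$. By (\ref{overlap}), (\ref{mart}) and (Z2), we must show that $Ee^{N_T}\to Ee^{\ell_r(0)}$. Applying (A1) and (\ref{khas}) on a fixed number of short subintervals shows that $Ee^{\lambda\qv N_T}$ stays bounded for every $\lambda$. By (\ref{cs}), so does $Ee^{\lambda N_T}$.

\emph{Step 1: terms with $n+m\ne0$ are negligible.} If $|\kappa|\ge1$, then $EA_{nm}\le\eps$ by (A2). If $|\kappa|<1$, use (A3) with $\Delta=1$. Its hypothesis holds with probability tending to one, since $\eps|D|\ge\eps f_{\min}-K\sup(|b|+|\tilde b|)$. Thus $\qv{N-N^\circ}_T\to0$ in probability, where $N^\circ$ collects the terms with $m=-n$.

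\emph{Step 2: the bracket converges.} When $m=-n$ we have $\kappa=0$ and $\omega^2=2n^2$. The function $\Psi=\Psi_n$ is then fixed, and two integrations by parts give $\Psi_n'(x)=O(x^{-2})$. With $U=\phi-\tilde\phi$, so that $U'=B-\tilde B$,
\[
N^\circ_t=a\int_0^tG(U,U')\,dU',\qquad G(y,x)=\sum_{n\ne0}n|\gamma_n|^2\ee(ny)\Psi_n'(nx).
\]
Hence $\qv{N^\circ}_T=2a^2\int_0^TG(U,U')^2dt$. Write $G^2=\sum_k\ee(ky)G_k(x)$. The finitely many functions $G_k$ are bounded and integrable, and by (\ref{Psi})
\[
\int G_0\,dx=\sum_{n\ne0}\frac{|\gamma_n|^4}{2|n|}=\Gamma .
\]
By the occupation formula and the continuity of local time,
\[
2a^2\int_0^TG_0(U')\,dt=\frac2\Gamma\int G_0(x)\,\ell_r(\eps x)\,dx\to2\ell_r(0).
\]
Now let $k\ne0$ and $t<t'$. Given $\mathcal F_t$ and $U'(t')$, the increment $U(t')-U(t)$ is normal with variance $(t'-t)^3/6$. Therefore
\[
E\Big|a^2\int_0^T\ee(kU)G_k(U')\,dt\Big|^2\le Ca^4\int_0^TE|G_k(U'(t))|\,dt\le Ca^4\sqrt T\to0 .
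\]
So $\qv N_T\to2\ell_r(0)$ in probability, and $e^{\qv N_T/2}\to e^{\ell_r(0)}$ in $L^2$.

\emph{Step 3: the martingale decouples from $(b,\tilde b)$.} Write $\mathrm{Exp}(N)=e^{N_T-\qv N_T/2}$. Let $N^*=\int h_1\,db+\int h_2\,d\tilde b$ for deterministic step functions $h_1,h_2$ on $[0,r]$, viewed as a martingale in the original time. By Step 1, $\qv{N-N^\circ,N^*}_T\to0$ in probability. Also
\[
E|\qv{N^\circ,N^*}_T|\le Ca\eps\int_0^TE|G(U,U')|\,dt\le Ca\eps\sqrt T\to0 .
\]
Using the exponential moment bounds, we conclude that
\[
E[\mathrm{Exp}(N)\,\mathrm{Exp}(N^*)]=E\big[\mathrm{Exp}(N+N^*)\,e^{\qv{N,N^*}_T}\big]\to1 .
\]
The variables $\mathrm{Exp}(N^*)$ span a dense subspace of the square integrable functions of $(b,\tilde b)$, and $\mathrm{Exp}(N)$ is bounded in $L^2$. Thus $\mathrm{Exp}(N)\to1$ weakly in $L^2$. With Step 2, this gives $Ee^{N_T}=E[\mathrm{Exp}(N)e^{\qv N_T/2}]\to Ee^{\ell_r(0)}$.
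\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
By Lemma~\ref{second} and convexity, $\limsup E_0L^2\le EZ_r^2$, whether $\tau$ is known or uniform. Let $\Phi(\xi)$ be a real trigonometric polynomial in finitely many variables $\xi(\chi)$, $\chi\in\mathcal C$, and let $\Phi(Q)$ be the same function of the $Q(\chi)$. Lemma~\ref{clt} gives $E_0\Phi(Q)^2\to E\Phi(\xi)^2$. Applied conditionally on $b$ and combined with (Z1), it also gives $E_0[L\Phi(Q)]\to E[Z_r\Phi(\xi)]$. Hence
\[
\limsup E_0(L-\Phi(Q))^2\le E(Z_r-\Phi(\xi))^2 .
\]
Such polynomials are dense among square integrable functions of the noise on $[0,r]\times\mathbb R$, so the right side can be made arbitrarily small. Since $\Phi(Q)$ converges in law to $\Phi(\xi)$, it follows that $L$ converges in law to $Z_r$. The bounded second moment gives convergence of the lower moments.
\end{proof}

\subsection{Power of a blind search below the threshold}

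In the setting of Theorem~\ref{thm3} we have $r=12\beta\log M\to\infty$. The condition $\dot FT_*\le F/4$ gives $\psi'\ge F/2$ on $[0,2T_*]$. It also gives $\dot F_1\le F_1$ eventually. Thus $F_1\ge\sqrt M/2$ and $r=o(F_1)$. The event $\Omega=\{\sup_{s\le r}|b(s)|\le r\}$ has probability tending to one.

\begin{proof}[Proof of Theorem~\ref{thm3}(i)]
We use a truncated second moment argument. Choose $q\in(1,2)$ with $\beta q(q+1)/2<1$. Then choose $\eta>0$ so small that $\lambda=(q^3-q)/24+\eta$ satisfies
\begin{equation}\label{choice}
12\beta\lambda<(1-\eta)(q-1).
\end{equation}
By (Z4), fix $r_0$ with $EZ_{r_0}^q<e^{\lambda r_0}$. More data can only reduce $\err$, so we may round $r$ up to a multiple of $r_0$. Let $L_\psi$ be the average of $L_\phi1_\Omega$ over $\tau$ and $B$.

\emph{Step 1: a moment bound.} Divide time into blocks of length $r_0/\eps^2$. Given the phase and frequency at the start of block $i$, the block is a targeted problem with known $\tau$. If $|b(ir_0)|\le r$, that problem has $\eps f_{\min}\ge F_1/2-r\to\infty$. By Theorem~\ref{thm2}, its likelihood ratio eventually has $q$th null moment at most $e^{\lambda r_0}$, uniformly over such starting states and over $\psi$.

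Let $L^{(i)}$ be the average, over $\tau$ and $B$, of the likelihood ratio of the first $i$ blocks times the indicator that $|b(jr_0)|\le r$ for all $j<i$. By the Markov property, $L^{(i+1)}$ is an integral of the block likelihood ratios just described against a measure on starting states. This measure has mass at most $L^{(i)}$ and depends only on earlier photons. The blocks are independent under $P_0$, so Minkowski's inequality gives $E_0(L^{(i+1)})^q\le e^{\lambda r_0}E_0(L^{(i)})^q$. Hence
\[
E_0L_\psi^q\le e^{\lambda r}\le CM^{12\beta\lambda}.
\]
Put $\hat L_\psi=\min(L_\psi,M^{1-\eta})$. By (\ref{choice}),
\[
E_0(L_\psi-\hat L_\psi)\le M^{-(1-\eta)(q-1)}E_0L_\psi^q\to0 ,
\]
so $E_0\hat L_\psi\to1$ uniformly in $\psi$.

\emph{Step 2: most pairs are nearly uncorrelated.} Call $(\psi,\tilde\psi)$ resonant if, for some $0<|n|,|m|\le K$,
\[
|n\dot f+m\dot{\tilde f}|\le\eps r\qquad\text{and}\qquad|nf+m\tilde f|\le(2K+2)r^2/\eps .
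\]
An independent uniform pair is resonant with probability at most
\[
C\,\frac r{1+\dot F_1}\cdot\frac{r^2}{F_1}=\frac{Cr^3}M .
\]
For resonant pairs we use the bound $E_0[\hat L_\psi\hat L_{\tilde\psi}]\le M^{1-\eta}$.

For any other pair, each $(n,m)$ is of one of two kinds. If $|\kappa|>\eps r$, then (A2) bounds the conditional expected increase of $A_{nm}$ by $1/r$. Otherwise $|\kappa|\le\eps r$, and on $\Omega\cap\tilde\Omega$ we have
\[
\eps|D|\ge(2K+2)r^2-r^2-2Kr\ge r^2 ,
\]
so (A3) gives $A_{nm}\le C/r$. Apply (\ref{khas}) to the sum of the terms of the first kind. By (\ref{mart}) and (\ref{cs}),
\[
E_0[\hat L_\psi\hat L_{\tilde\psi}]\le E[e^S1_{\Omega\cap\tilde\Omega}]\le e^{Ca+C/r}(1-C/r)^{-1/2}=1+o(1).
\]

\emph{Step 3: conclusion.} Let $\hat L$ be the average of $\hat L_\psi$ over the search region. We have shown that $E_0\hat L\to1$ and $E_0\hat L^2\le1+o(1)+Cr^3M^{-\eta}=1+o(1)$. Thus $\hat L\to1$ in $L^2(P_0)$. Since $L\ge\hat L$ and $E_0L=1$, it follows that $E_0|L-1|\to0$, and so $\err\to1$.
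\end{proof}

\subsection{Power of a blind search above the threshold}\label{sec:detect}

Put $\mathcal K(r)=E[Z_r\log Z_r]$. For $0<q<1$, Jensen's inequality under the probability with density $Z_r$ gives $\mathcal K(r)\ge(q-1)^{-1}\log EZ_r^q$. Using (Z4) and letting $q\uparrow1$, we obtain
\begin{equation}\label{KL}
\liminf_{r\to\infty}\mathcal K(r)/r\ge1/12 .
\end{equation}
The next lemma shows that little of this information is lost when the starting frequency is known only to within one bin.

\begin{lemma}\label{block}
There is an absolute constant $C_1$ with the following property. For each $r_0>1$ there is a bounded continuous function $\Phi\ge1/2$ of finitely many variables $\xi(\chi)$, with $\chi$ in the class $\mathcal C$ for $[0,r_0]$, such that $E\Phi\le2$ and
\[
\inf_{0\le x\le1}E[Z_{r_0}(x)\log\Phi]\ge\mathcal K(r_0)-C_1 .
\]
\end{lemma}

\begin{proof}
Let $Z^\circ=\int\rho_1(y)Z_{1,r_0}(y)\,dy$, which has mean one and finite variance. By (Z3) and Cauchy--Schwarz,
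\[
E\,\frac{Z_{r_0}(x)^2}{Z^\circ}\le E\int\frac{Z(x;y)^2}{\rho_1(y)}\,Z_{1,r_0}(y)\,dy=C_0e^{x^2}.
\]
For $0\le x\le1$, Jensen's inequality now gives $E[Z_{r_0}(x)\log(Z_{r_0}(x)/Z^\circ)]\le1+\log C_0$. So $(1+Z^\circ)/2$, which has mean one, satisfies the required inequality with the constant $1+\log(2C_0)$.

Approximate $(1+Z^\circ)/2$ in $L^2$ by the maximum of $1/2$ and a trigonometric polynomial. The logarithm is Lipschitz on $[1/2,\infty)$, and $EZ_{r_0}(x)^2$ does not depend on $x$. A close enough approximation therefore works with $C_1=2+\log(2C_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}(ii)]
By (\ref{KL}), fix $r_0>1$ so large that
\begin{equation}\label{r0}
\mathcal K(r_0)-C_1-7-\sqrt{r_0}\ge\frac{r_0}{12\sqrt\beta},
\end{equation}
and take $\Phi$ from Lemma~\ref{block}. Every phase model used by the test has $\eps f_{\min}\ge F_1/4\to\infty$.

\emph{Size.} By Lemma~\ref{clt}, eventually $E_0\Phi_i(k,\dot f_0)\le3$ for all $i$, $k$ and $\dot f_0$. There are at most $3F_1(1+r\dot F_1)\le3rM$ choices of $(k_0,\dot f_0)$, and $\sum_{j\in\mathbb Z}e^{-|j|}<3$. Bounding the maximum in $e^\Lambda$ by a sum and using the independence of the blocks, we get $E_0e^\Lambda\le3rM\,9^J$. The size is thus at most $3(9/e^3)^J\to0$.

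\emph{Power.} Choose a grid value $\dot f_0$ within $\eps/r$ of $\dot f$, and put
\[
y(s)=\eps f+(\dot f-\dot f_0)s/\eps+b(s),\qquad k_i=\lfloor y(ir_0)\rfloor .
\]
On $\Omega$, every $k_i$ lies in the allowed range. Let $H_i=\log\Phi_i(k_i,\dot f_0)$ if $k_i$ is in that range, and $H_i=\mathcal K(r_0)$ otherwise.

Condition on the phase path and the photons before block $i$. Within the block, the rescaled difference between the true frequency and that of the model $(k_i,\dot f_0)$ is $y(ir_0+s)-k_i$. This is a Brownian motion started in $[0,1]$, with drift of size at most $1/r\to0$. By Lemma~\ref{clt} and (Z1), along any sequence whose starting points converge to $x$, the conditional mean of $\log\Phi_i$ converges to $E[Z_{r_0}(x)\log\Phi]$. By compactness of $[0,1]$ and Lemma~\ref{block}, the conditional means of the $H_i$ are eventually all at least $\mathcal K(r_0)-C_1-1$.

The $H_i$ are uniformly bounded. Chebyshev's inequality for martingales therefore gives
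\[
\sum_iH_i\ge J(\mathcal K(r_0)-C_1-2)
\]
with probability tending to one. Also $|k_i-k_{i-1}|\le2+|b(ir_0)-b((i-1)r_0)|$. By the law of large numbers, the penalty in (\ref{track}) is at most $J(2+\sqrt{r_0})$ with probability tending to one. On these two events and $\Omega$, (\ref{r0}) gives
\[
\Lambda-3J\ge\frac{Jr_0}{12\sqrt\beta}=(\sqrt\beta+o(1))\log M ,
\]
which eventually exceeds $\log(rM)$. None of these bounds depends on $\tau$, $f$ or $\dot f$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The preceding proof uses the photons only through Lemma~\ref{clt} and the independence of disjoint blocks given $\phi$. For the new statistic, the mean in that lemma involves $\mu\int Wwp$ and $\sum|\alpha_n\gamma_n|^2/n$ in place of $a$ and $\Gamma$. The variance involves $\mu\int W^2p$ and $\sum|\alpha_n|^4/n$. By (\ref{normal}), both pairs equal $\mu\theta^2\mathcal E(W)$ and $\Gamma_\alpha$. The error estimates are unchanged when $\|W\|_\infty$ is used in $\delta$. So Lemma~\ref{clt} holds with the stated replacements.
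\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alberts, T., Khanin, K., \& Quastel, J. (2014a). The intermediate disorder regime for directed polymers in dimension $1+1$. \emph{Ann.\ Probab.} 42, 1212.

Alberts, T., Khanin, K., \& Quastel, J. (2014b). The continuum directed random polymer. \emph{J.\ Stat.\ Phys.} 154, 305.

Arias-Castro, E., Cand\`es, E.~J., Helgason, H., \& Zeitouni, O. (2008). Searching for a trail of evidence in a maze. \emph{Ann.\ Statist.} 36, 1726.

Atwood, W.~B., Ziegler, M., Johnson, R.~P., \& Baughman, B.~M. (2006). A time-differencing technique for detecting radio-quiet gamma-ray pulsars. \emph{ApJ} 652, L49.

Bertini, L., \& Cancrini, N. (1995). The stochastic heat equation: Feynman--Kac formula and intermittence. \emph{J.\ Stat.\ Phys.} 78, 1377.

Bickel, P., Kleijn, B., \& Rice, J. (2008). Event weighted tests for detecting periodicity in photon arrival times. \emph{ApJ} 685, 384; arXiv:0706.4108.

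Boynton, P.~E., et al.\ (1972). Optical timing of the Crab pulsar, NP 0532. \emph{ApJ} 175, 217.

Carlin, J.~B., \& Melatos, A. (2025). How much spin wandering can continuous gravitational wave search algorithms handle? arXiv:2504.08163.

Das, S., \& Tsai, L.-C. (2021). Fractional moments of the stochastic heat equation. \emph{Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.} 57, 778.

Gerbino, F., Giachetti, G., Le Doussal, P., \& De Luca, A. (2026). Bayesian monitoring of a diffusive particle in one dimension. arXiv:2609.28655.

Ghosal, P., \& Lin, Y. (2023). Lyapunov exponents of the SHE for general initial data. \emph{Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.} 59; numbering as in arXiv:2007.06505.

Kim, S.~W.~P., \& Lamacraft, A. (2025). Planted directed polymer: inferring a random walk from noisy images. \emph{Phys.\ Rev.\ E} 111, 024135.

Last, G., \& Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

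Meinshausen, N., Bickel, P., \& Rice, J. (2009). Efficient blind search: optimal power of detection under computational cost constraints. \emph{Ann.\ Appl.\ Statist.} 3, 38.

O'Leary, J., Dunn, L., \& Melatos, A. (2026). Discovering pulsars in compact binaries with a hidden Markov model. arXiv:2601.00500.

Papanicolaou, G.~C., Stroock, D., \& Varadhan, S.~R.~S. (1977). Martingale approach to some limit theorems. In \emph{Papers from the Duke Turbulence Conference}. Duke University.

Pletsch, H.~J., \& Clark, C.~J. (2014). Optimized blind gamma-ray pulsar searches at fixed computing budget. \emph{ApJ} 795, 75.

Shannon, R.~M., \& Cordes, J.~M. (2010). Assessing the role of spin noise in the precision timing of millisecond pulsars. \emph{ApJ} 725, 1607.

Streit, R.~L., \& Barrett, R.~F. (1990). Frequency line tracking using hidden Markov models. \emph{IEEE Trans.\ Acoust.\ Speech Signal Process.} 38, 586.

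Suvorova, S., Sun, L., Melatos, A., Moran, W., \& Evans, R.~J. (2016). Hidden Markov model tracking of continuous gravitational waves from a neutron star with wandering spin. \emph{Phys.\ Rev.\ D} 93, 123009.

\endgroup
\end{document}
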